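# Node-Disjoint Hop-Constrained Survivable Network Design with Metric Costs: Approximation and Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a complete graph on $n$ nodes with edge costs, a set of demand pairs, and integers $k\ge1$ and $L\ge2$, we seek a cheapest subgraph joining each pair by $k$ node-disjoint paths of at most $L$ edges. For costs satisfying the triangle inequality, we give a polynomial-time algorithm with approximation ratio
$$O\big(\log n\,(\min\{L,\log n\}+(\log\log n)^3)\big).$$
The demands are arbitrary, the ratio does not depend on $k$, and neither the hop bound nor the connectivity is relaxed. The algorithm rounds the flow relaxation. For fixed $k\geq 1$ and $L\ge3$, we show that this relaxation has integrality gap $\Omega(\log n/\log\log n)$, even for points on a line. For $k=2$ and $L=3$, both bounds apply to the natural formulation studied by Diarrassouba, Kutucu and Mahjoub. Its worst-case gap under metric costs is therefore $\log n$, up to powers of $\log\log n$. This remains true after adding all inequalities that are valid for two demands or for demands with a common end.

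*Keywords:* Survivable network, node-disjoint paths, hop constraint, triangle inequality, approximation algorithm, integrality gap

## 1. Introduction

Let $G=(N,E)$ be a complete undirected graph on $n$ nodes with costs $c\in\mathbb Q_+^E$. Let $D$ be a set of pairs of nodes, called *demands*, and let $k\ge1$ and $L\ge2$ be integers. The *$k$ node-disjoint hop-constrained survivable network design problem* ($k$NHNDP) asks for a cheapest edge set containing, for each $\{s,t\}\in D$, $k$ distinct $st$-paths that have at most $L$ edges each and pairwise share no inner node. We assume $n\ge k+1$, which is necessary for feasibility. The ends of the demands are *terminals*, and the other nodes are *Steiner nodes*.

In this work the costs are *metric*, that is, they satisfy the triangle inequality. Zero costs are allowed. We ask how well the problem can be solved in polynomial time, and how good its linear programming bounds are when the demands have many sources.

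For $F\subseteq E$ and $x\in\mathbb R^E$, let $x(F)=\sum_{e\in F}x(e)$, and let $c\cdot x$ be the cost of $x$. For disjoint $U,W\subseteq N$, the set of edges between them is $[U,W]$, and $\delta(W)=[W,N\setminus W]$. For $D'\subseteq D$, we denote by $P(D')$ the convex hull of the incidence vectors of the solutions for the demands in $D'$. For a polytope $Q'$, let $z(Q')=\min\{c\cdot x: x\in Q'\}$.

In [5], Diarrassouba, Kutucu and Mahjoub study the polytope $P(D)$ for $k=2$ and develop a Branch-and-Cut algorithm for $L=3$. For demands with a common end, they observe that the unit cost case is polynomial, and they examine consequences of the triangle inequality. Their experiments on Euclidean instances leave large gaps, and they propose looking for further facets when there are several sources. General $k$ is treated in [6], and the edge-disjoint version in [2, 13, 14].

For general costs, Dodis and Khanna [7] show that the case $k=1$ cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms. The polylogarithmic algorithms of Haeupler, Hershkowitz and Zuzic [12], Chekuri and Jain [3], and Gholami and Hajiaghayi [10] therefore exceed the hop bound. In [10], for $k=1$, both the cost and the hop bound are multiplied by $O(\log|D|)$. Chekuri and Jain also treat edge failures, in a model that does not ask for disjoint short paths.

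For metric costs, Althaus et al. [1] give an $O(\log n)$-approximation for spanning trees of bounded depth. Kantor and Peleg [15] obtain a constant ratio for Steiner trees of fixed depth. These ratios are better than ours, but they concern one source and $k=1$. Cheriyan and Vetta [4] treat metric node-connectivity without hop bounds. We know of no earlier polylogarithmic ratio for metric costs, arbitrary demands and an exact hop bound, even when $k=1$ and $L=3$.

We use the following *flow relaxation* $Q$. It consists of the vectors $x\in[0,1]^E$ such that, for each $\{s,t\}\in D$, there are weights $f(\gamma)\ge0$ on the $st$-paths $\gamma$ with at most $L$ edges satisfying
$$\sum_\gamma f(\gamma)=k,\qquad \sum_{\gamma\ni e}f(\gamma)\le x(e)\quad\text{for all }e\in E.\tag{1.1}$$
One can optimize over $Q$ in polynomial time by using hop-indexed flow variables, as in [11].

We also use a stronger relaxation $Q^+$. It is the intersection of the polytopes $P(D')$ over all $D'\subseteq D$ whose pairs form a graph with at most two connected components. Clearly $P(D)\subseteq Q^+\subseteq Q$.

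**Theorem 1.** *For metric costs, there is a polynomial-time algorithm that finds a solution of the $k$NHNDP of cost at most*
$$O\big(\log n\,(\min\{L,\log n\}+(\log\log n)^3)\big)\cdot z(Q).$$
*Here $k\ge1$ and $L\ge2$ are part of the input, and the implied constant is absolute.*

The ratio is thus always $O(\log^2n)$. Since $Q$ also relaxes the edge-disjoint problem, the same ratio holds for that problem.

**Theorem 2.** *Fix $k\ge1$ and $L\ge3$. For every large $n$, there is an instance on at most $n$ points of the real line, not necessarily distinct and with their distances as costs, whose optimum is at least $\Omega(\log n/\log\log n)\cdot z(Q^+)>0$.*

**Corollary 3.** *Fix $k\ge1$ and $L\ge3$, and consider any relaxation $Q'$ with $Q^+\subseteq Q'\subseteq Q$. Its worst integrality gap on metric instances with at most $n$ nodes lies between $\Omega(\log n/\log\log n)$ and $O(\log n(\log\log n)^3)$.*

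For $k=2$ and $L=3$, the corollary applies to the linear relaxation of the natural formulation in [5]. Indeed, that relaxation includes the trivial, $st$-cut and 3-path-cut inequalities. For one demand, Huygens, Mahjoub and Pesneau [14] prove that these describe the convex hull of the edge sets containing two edge-disjoint $st$-paths with at most three edges. Hence the relaxation is contained in $Q$.

It contains $Q^+$, and it still does after adding any inequalities that are valid for at most two demands, or for demands with a common end. All classes of valid inequalities in [5] are derived from such sets of demands.

The paper is organized as follows. Section 2 builds a hierarchy of clusters and splits the problem into $k+1$ single-path problems. Section 3 rounds a fractional solution for one of them. In Section 4 we state the algorithm and prove Theorem 1. Theorem 2 is proved in Section 5, and Section 6 contains concluding remarks.

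## 2. Preliminary Reductions

### 2.1. Bounding the Costs

**Lemma 4.** *Suppose that, for metric costs $c'$ in $[1,n^4+1]$, any $x\in Q$ can be turned in polynomial time into a solution of cost at most $\alpha\,c'\cdot x$. Then, for arbitrary metric costs, a solution of cost at most $2\alpha\,z(Q)$ can be found in polynomial time.*

**Proof.** Let $x$ be optimal over $Q$, let $z=c\cdot x$, and let $F^*$ be the set of edges of cost at most $2z$. Then $c(F^*)\le n^2z$.

Consider a demand $\{s,t\}$. By (1.1) and the triangle inequality, $c(st)\le z$. At least $k$ edges at $s$ have cost at most $z$, since otherwise the edges of larger cost would have $x$-weight at least 1. So $F^*$ contains $st$ and $k-1$ paths $(s,u,t)$. Thus $F^*$ is a solution, which settles the case $z=0$.

If $z>0$, scale the costs so that $z=n^2$, and put $c'(e)=1+\min\{c(e),n^4\}$. These costs are metric and $c'\cdot x\le2z$. We therefore obtain a solution $F$ with $c'(F)\le2\alpha z$. If $F$ has an edge with $c(e)>n^4$, then $c(F^*)\le n^4\le c'(F)$. Otherwise $c(F)\le c'(F)$. We return the cheaper of $F$ and $F^*$. ■

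Until the end of Section 4, the costs lie in $[1,n^4+1]$ and $x\in Q$ is fixed.

### 2.2. Hierarchical Partitions

A *hierarchy of height $h$* is a sequence of partitions of $N$, indexed by *levels* $0,\dots,h$, each refining the next. Level 0 consists of the singletons, level $h$ consists of $N$, and every part of level $j$ has diameter at most $2^j$.

The parts are called *clusters*. Clusters of different levels are regarded as distinct, so they are the vertices of a rooted tree. We write $\ell(C)$ for the level of $C$, and $C\preceq C'$ if $C'$ is $C$ or an ancestor of $C$. Two clusters are either comparable or disjoint.

The *level* $\ell(uv)$ of an edge is that of the lowest cluster containing $u$ and $v$. Put $\tau(uv)=2^{\ell(uv)}$ and $\tau(uu)=0$. All edges between two disjoint clusters have the level of the lowest common ancestor of these clusters.

As in [1], we start from the theorem of Fakcharoenphol, Rao and Talwar. We use its weighted, derandomized form.

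**Theorem 5.** [8] *Given metric costs in $[1,\Delta]$ and $x\in\mathbb Q_+^E$, one can find in polynomial time a hierarchy of height $O(1+\log\Delta)$ such that*
$$\tau\cdot x\le O(\log n)\,c\cdot x.\tag{2.2}$$

Fix such a hierarchy, with $2\le h=O(\log n)$.

### 2.3. Coloring the Nodes

Running parallel copies of a network through nearby nodes is a familiar device for metric costs (see [4]). The following coloring does this without adding hops.

Order the nodes so that every cluster is an interval, and color them cyclically with the colors $0,\dots,k$. Every cluster $C$ then contains exactly $\min\{|C|,k+1\}$ colors. Let $N_i$ be the set of nodes of color $i$, and let $\tau(s,N_i)=\min_{u\in N_i}\tau(su)$.

An *$i$-route* for $\{s,t\}$ in an edge set $F$ is a sequence $s=w_0,w_1,\dots,w_m=t$ such that $2\le m\le L$, the nodes $w_1,\dots,w_{m-1}$ lie in $N_i$, and consecutive terms are equal or adjacent in $F$.

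**Lemma 6.**

1. *If $F$ contains an $i$-route for every demand and every color $i$, then $F$ is a solution of the $k$NHNDP.*
2. *We have $\sum_s\sum_{i=0}^k\tau(s,N_i)\le2\,\tau\cdot x$, where $s$ ranges over the terminals.*

**Proof.** 1. An $i$-route contains an $st$-path with at most $L$ edges whose inner nodes have color $i$. The $k+1$ paths obtained in this way pairwise share no inner node. Two of them can coincide only if both are the edge $st$. Every edge of an $i$-route has an end in $N_i$, so this can occur only for the colors of $s$ and $t$. At least $k$ of the paths are therefore distinct.

2. Fix a terminal $s$ and $\theta\ge0$. The set $B=\{u:\tau(su)\le\theta\}$ is a cluster, so it misses $\max\{0,k+1-|B|\}$ colors. Since $x(\delta(s))\ge k$ and $x\le1$, the edges from $s$ to $N\setminus B$ have $x$-weight at least this number. Integrating over $\theta$ gives
$$\sum_i\tau(s,N_i)\le\sum_{e\in\delta(s)}\tau(e)x(e).$$
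It remains to sum over $s$. ■

## 3. Rounding for One Color

In this section we fix a color $i$ and build a cheap edge set containing an $i$-route for every demand. The main difficulty is the edge that passes from the side of $s$ to the side of $t$. Replacing it by two edges through a common hub may exceed the hop bound. When it does, we must buy a direct edge, and choose it so that many demands share it.

Let $g$ be the number of binary digits of $h$, so that $g\ge2$ and $2^g>h$. Put
$$y=x/k,\qquad\lambda=\min\{L,h\},\qquad\varepsilon=\frac1{4\lambda},\qquad\eta=\frac1{8g},\qquad K=48g^3.$$

A cluster is *marked* if it meets $N_i$. The root is marked, and so is every ancestor of a marked cluster. Let $\overline C$ be the lowest marked cluster with $C\preceq\overline C$. An *anchor* is either a marked cluster or the level-0 cluster of a terminal.

### 3.1. Ascending Edges

Let $E_j$ be the set of edges of level at least $j$. The *reach* $\rho(C)$ of a cluster $C$ is the largest $j\in\{1,\dots,h\}$ such that the edges of $E_j$ with at least one end in $C$ have $y$-weight at least $\varepsilon$. If there is no such $j$, put $\rho(C)=0$. Note that $C\preceq C'$ implies $\rho(C)\le\rho(C')$. Let $C^+$ be the lowest marked cluster satisfying $C\preceq C^+$ and $\ell(C^+)\ge\rho(C)$.

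Each anchor $C$ receives a *representative* $r(C)\in C$. At level 0, put $r(\{u\})=u$. For a marked cluster $C$ of positive level, choose a marked child $C'$ of largest reach and put $r(C)=r(C')$. Representatives of marked clusters have color $i$.

The *ascending edges* are the edges $r(C)r(Y)$, where $C$ is an anchor, $Y$ is marked, $C\prec Y\preceq C^+$ and $r(C)\ne r(Y)$.

**Lemma 7.** *The ascending edges have total cost at most $32\lambda\,\tau\cdot y+\sum_s\tau(s,N_i)$, where $s$ ranges over the terminals.*

**Proof.** Consider an ascending edge $r(C)r(Y)$. Its cost is at most $2^{\ell(Y)}$.

Suppose first that $\ell(Y)>\rho(C)$. By the minimality of $C^+$, the child $Y'$ of $Y$ with $C\preceq Y'$ is not marked. So $C=\{s\}$ for a terminal $s$, and $Y=\overline C$. There is at most one such edge for each $s$, and it costs at most $\tau(s,N_i)$.

For the other edges, put $H_j=\{r(C): C\text{ an anchor},\ \rho(C)\ge j\}$. An edge with $\ell(Y)=j\le\rho(C)$ is determined by $j$ and the node $r(C)\in H_j$. These edges thus cost at most $\sum_{j\ge1}2^j|H_j|$.

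Let $\mathcal M_j$ be the family of minimal marked clusters of reach at least $j$. Any other marked cluster of reach at least $j$ has a marked child of reach at least $j$, and it takes its representative from such a child. By induction, this representative is that of a member of $\mathcal M_j$.

The members of $\mathcal M_j$ are disjoint, and each edge meets at most two of them. Hence $|\mathcal M_j|\le2y(E_j)/\varepsilon$. The same bound holds for the number of level-0 clusters of reach at least $j$. So $|H_j|\le16\lambda\,y(E_j)$. Finally, $\sum_{j\ge1}2^jy(E_j)\le2\,\tau\cdot y$. ■

### 3.2. Spread Clusters

For an integer $j\ge1$, let $j^-$ be obtained by replacing the lowest binary digit 1 of $j$ by 0. This is the step used in Fenwick's trees [9].

Let $W$ and $C$ be disjoint clusters. We say that $C$ is *spread from $W$* if one of the following holds:

- $\ell(C)=0$ and $y([W,C])\ge\eta$;
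- $\ell(C)=j\ge1$ and $y([W,C\setminus S])\ge\eta$ for every cluster $S\prec C$ of level $j^-$.

In both cases $y([W,C])\ge\eta$.

**Lemma 8.** *Let $W$ be a cluster and $Z\subseteq N\setminus W$. At most $(2g+1)\,y([W,Z])/\eta$ clusters contained in $Z$ are spread from $W$.*

**Proof.** Put $m=y([W,Z])/\eta$. At most $m$ of these clusters have level 0.

Fix $d\in\{0,\dots,g-1\}$, and consider those whose level is an odd multiple of $2^d$. They form a forest under $\preceq$. With each leaf $C$ of this forest, associate the set $C$. With each vertex $C$ having exactly one child $C_1$ in the forest, associate the set $C\setminus C_1$. The associated sets are pairwise disjoint.

In the second case, let $j=\ell(C)$. Then $\ell(C_1)\le j-2^{d+1}<j-2^d=j^-$, so $C_1$ lies in a cluster $S\prec C$ of level $j^-$. Hence $y([W,C\setminus C_1])\ge\eta$.

Each associated set thus receives weight at least $\eta$ from $W$. So the forest has at most $m$ vertices with at most one child. It has no more branching vertices than leaves, and therefore at most $2m$ vertices. Summing over $d$ proves the lemma. ■

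### 3.3. Links

The *lifts* of a cluster $C$ are $C$ itself and the clusters $Y\succeq\overline C$ with $\ell(Y)\le\ell(\overline C)+g$. There are at most $g+2$ of them. An ordered pair $(W,U)$ of disjoint clusters is *admissible* if $U$ is a lift of a cluster spread from $W$. Since $(g+2)(2g+1)/\eta\le K$, Lemma 8 gives
$$\big|\{U: U\subseteq Z,\ (W,U)\text{ admissible}\}\big|\le K\,y([W,Z])\quad\text{for all }Z\subseteq N\setminus W.\tag{3.3}$$

A *link* is an edge $r(W)r(U)$, where $(W,U)$ is an admissible pair of anchors satisfying at least one of the following conditions:

(a) the pair $(U,W)$ is also admissible;

(b) the edges of $[W,U]$ have level greater than $\ell(U)+g$.

**Lemma 9.** *The links have total cost at most $K(2h\,c\cdot y+4\,\tau\cdot y)$.*

**Proof.** For a cluster $W$, an edge $e\in\delta(W)$ and a cluster $U$ disjoint from $W$, define
$$\varphi_W(e)=c(e)+\frac{\tau(e)}h+2^{\ell(W)},\qquad\pi(W,U)=\min_{e\in[W,U]}\varphi_W(e).$$
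For every $e\in[W,U]$, the triangle inequality bounds the cost of a link $r(W)r(U)$ by $2^{\ell(W)}+c(e)+2^{\ell(U)}$. Under (a), the link therefore costs at most $\pi(W,U)+\pi(U,W)$. Under (b), we have $2^{\ell(U)}\le\tau(e)/h$, so it costs at most $\pi(W,U)$. It suffices to bound the sum of $\pi$ over all admissible pairs.

Fix $W$ and $\theta\ge0$. Let $Z$ be the set of nodes $v\notin W$ such that $\varphi_W(wv)>\theta$ for all $w\in W$. If $\pi(W,U)>\theta$, then $U\subseteq Z$. By (3.3), the number of admissible pairs $(W,U)$ with $\pi(W,U)>\theta$ is at most
$$K\,y(\{e\in\delta(W):\varphi_W(e)>\theta\}).$$
Integrating over $\theta$ and summing over $W$, we get
$$\sum_{(W,U)\text{ admissible}}\pi(W,U)\le K\sum_{e\in E}y(e)\sum_{W:\,e\in\delta(W)}\varphi_W(e).$$
An edge $e$ lies in $\delta(W)$ for two clusters of each level $0,\dots,\ell(e)-1$, and for no others. The inner sum is therefore at most $2h\,c(e)+2\tau(e)+2\tau(e)$. ■

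### 3.4. Routing a Demand

**Theorem 10.** *The set of ascending edges and links contains an $i$-route for every demand.*

**Proof.** Fix $\{s,t\}\in D$ and weights $f$ as in (1.1). Choose a path $\gamma$ with probability $f(\gamma)/k$. Write it as $s=v_0,v_1,\dots,v_L=t$, repeating $t$ at the end if necessary. For every $E'\subseteq E$,
$$\Pr[\gamma\text{ uses an edge of }E']\le y(E').\tag{3.4}$$

Let $A_0=\{s\}$, at level 0, and let $A_{p+1}=A_p^+$. If $t\notin A_p$, then $y(\delta(A_p))\ge1$, and so $\rho(A_p)>\ell(A_p)$. Hence there is a first index $a$ with $t\in A_a$, and $1\le a\le h$. Define $B_0=\{t\},B_1,\dots,B_b$ symmetrically, with $B_b$ the first of these clusters to contain $s$.

*Claim 1. Let $1\le p\le a$, and let $Y$ be marked with $A_0\preceq Y\preceq A_p$. There is a sequence $s=w_0,\dots,w_p=r(Y)$ such that $w_1,\dots,w_p\in N_i$ and consecutive terms are equal or joined by an ascending edge.*

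To see this, let $w_j$ be the representative of the lower of $A_j$ and $Y$. If $Y\preceq A_j$, then $w_j=w_{j+1}$. Otherwise $w_j=r(A_j)$, and $w_{j+1}$ represents a marked cluster $Y'$ with $A_j\prec Y'\preceq A_j^+$. This proves the claim. The same statement holds for $t$.

*Claim 2. We have $a,b\le L$. With probability at least $1/2$,*
$$v_p\in A_p\quad(0\le p\le a)\qquad\text{and}\qquad v_{L-p}\in B_p\quad(0\le p\le b).\tag{3.5}$$

For $0\le p<\min\{a,L\}$, consider the event that $\gamma$ uses an edge of level greater than $\rho(A_p)$ with an end in $A_p$. By (3.4) and the definition of reach, it has probability less than $\varepsilon$. Together with the corresponding events for the $B_p$, there are at most $2\lambda$ events. With probability at least $1/2$, none occurs.

In that case $v_p\in A_p$ implies $v_{p+1}\in A_p^+$, so $v_p\in A_p$ for all $p\le\min\{a,L\}$. If $a>L$, this gives $t\in A_L$, contrary to the choice of $a$. The argument for $t$ is the same, and the claim follows.

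We distinguish two cases.

**Case 1.** $a+b\le L$.

Let $Y$ be the lowest marked cluster containing $s$ and $t$. Then $Y\preceq A_a$ and $Y\preceq B_b$. Applying Claim 1 from both ends gives an $i$-route through $r(Y)$ with $a+b$ steps.

**Case 2.** $a+b\ge L+1$.

The cluster $A_{a-1}$ contains $s$ but not $t$, and $B_{b-1}$ contains $t$ but not $s$. They are therefore disjoint, and all edges between them have level $\ell(st)$. If $a+b\ge L+2$, then (3.5) places $v_{a-1}$ both in $A_{a-1}$ and in $B_{L-a+1}\subseteq B_{b-1}$, which is impossible. Hence $a+b=L+1$, and (3.5) gives $v_{a-1}\in A_{a-1}$ and $v_a\in B_{b-1}$.

We first locate the edge $v_{a-1}v_a$ more precisely. Start with $C=A_{a-1}$, $C'=B_{b-1}$, and the event $\Omega$ that (3.5) holds. Apply the following operations until neither is possible.

- If $\ell(C)=j\ge1$ and some $S\prec C$ of level $j^-$ satisfies $\Pr[\Omega\text{ and }v_{a-1}\notin S]<\eta$, replace $C$ by $S$ and $\Omega$ by $\Omega\cap\{v_{a-1}\in S\}$.
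- Do the same with $C'$ and $v_a$ in place of $C$ and $v_{a-1}$.

Each operation removes a binary digit 1 from a level, so there are at most $2g$ operations. At the end, $\Pr[\Omega]\ge\frac12-2g\eta=\frac14$, and on $\Omega$ we have $v_{a-1}\in C$ and $v_a\in C'$. The stopping rule and (3.4) give the following property, where for level 0 we use $\Pr[\Omega]\ge\eta$.

$(*)$ *Let $W$ be a cluster disjoint from $C$. If $W$ contains a neighbor of $v_{a-1}$ on $\gamma$ whenever $\Omega$ occurs, then $C$ is spread from $W$. The same holds for $C'$ and $v_a$.*

Next we find an anchor $U\preceq A_{a-1}$ that is a lift of $C$, and whose representative is reached from $s$ in $a-1$ steps, each ending in $N_i$. If $a=1$, take $U=C=\{s\}$.

Suppose that $a\ge2$, and put $A=A_{a-2}$. We cannot have $C\preceq A$. Otherwise, on $\Omega$, the edge $v_{a-1}v_a$ would have an end in $A$ and level $\ell(st)$. As $\Pr[\Omega]\ge\varepsilon$, this would give $\rho(A)\ge\ell(st)$, and then $t\in A^+=A_{a-1}$, a contradiction.

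Since $A_{a-1}$ is marked, $\overline C\preceq A_{a-1}$. Let $Y$ be the lowest cluster with $A\preceq Y$ and $\overline C\preceq Y$. Then $Y$ is marked and $Y\preceq A_{a-1}$.

- If $\ell(Y)\le\ell(\overline C)+g$, take $U=Y$. This is a lift of $C$, and Claim 1 reaches $r(U)$ in $a-1$ steps.
- Otherwise, take $U=\overline C$. We have $A\not\preceq U$ because $Y\ne U$, and $U\not\preceq A$ because $C\not\preceq A$. So $A$ and $U$ are disjoint, and the edges between them have level $\ell(Y)>\ell(U)+g$. On $\Omega$ we have $v_{a-2}\in A$, so $C$ is spread from $A$ by $(*)$. Thus $r(A)r(U)$ is a link of type (b). We reach $r(A)$ in $a-2$ steps, by Claim 1 if $a>2$, and then use this link.

Symmetrically, we obtain an anchor $U'\preceq B_{b-1}$ that is a lift of $C'$, and whose representative is reached from $t$ in $b-1$ steps.

The clusters $U$ and $U'$ are disjoint. By $(*)$, $C$ is spread from $U'$ and $C'$ is spread from $U$. Hence $r(U)r(U')$ is a link of type (a). It completes an $i$-route with $(a-1)+1+(b-1)=L$ steps. ■

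## 4. Approximation Algorithm

The construction uses only the natural variables $x$. The flows and the random path are needed only in its analysis.

> **Algorithm 1: Rounding for the metric $k$NHNDP**
>
> **Data:** An instance with metric costs in $[1,n^4+1]$, and a vector $x\in Q$.
>
> **Result:** A solution $F$.
>
> 1. Compute a hierarchy as in Theorem 5, and color the nodes as in Section 2.3.
> 2. Compute the reach of every cluster with respect to $y=x/k$.
> 3. For each color $i$, compute the representatives, and let $F_i$ be the set of all ascending edges and links.
> 4. Return $F=F_0\cup\dots\cup F_k$.

**Proof of Theorem 1.** There are at most $n(h+1)$ clusters and at most $n$ colors, so Algorithm 1 runs in polynomial time. Its output is a solution by Theorem 10 and Lemma 6(1).

We add the bounds of Lemmas 7 and 9 over the colors. Using $k+1\le2k$ and Lemma 6(2), we obtain
$$c(F)\le(64\lambda+8K+2)\,\tau\cdot x+4Kh\,c\cdot x.\tag{4.6}$$
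Here $h=O(\log n)$, $\lambda=\min\{L,h\}$ and $K=O((\log\log n)^3)$. The theorem follows from (2.2) and Lemma 4. ■

## 5. Integrality Gap

Let $\mathrm{OPT}_1$ be the least cost of an edge set giving each demand one path with at most $L$ edges. It is a lower bound on the optimum for every $k$. The symbols of Sections 2–4 are not used in this section.

The example is based on boxes of equal area and different shapes, as in discrepancy theory [16]. A fractional solution serves all shapes with the same long edges, while an integral solution cannot.

### 5.1. Three Hops

Fix $h\ge4$, and put
$$\mu=h^2,\quad b=4\mu^2+1,\quad R=2\mu b,\quad q=b^h,\quad\Lambda=qbR^h,\quad M=hbR^h.$$
Note that $qM=h\Lambda$.

For $0\le j\le h-1$, a *site of level $j$* is an integer $\sum_{i=j+1}^h\alpha_iR^i$ with all $\alpha_i\in\{b,\dots,2b-1\}$. There are $b^{h-j}$ such sites. The *descendants* of a site of level $j$ are the sites of level at most $j$ with the same digits $\alpha_{j+1},\dots,\alpha_h$. They include the site itself and $b^j$ sites of level 0. For a site $I$ of level $j\ge1$:

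(i) every descendant other than $I$ is at distance between $bR^j$ and $4bR^j$ from $I$;

(ii) every site that is not a descendant is at distance at least $R^{j+1}/2=\mu bR^j$ from $I$.

For (ii), let $i\ge j+1$ be the highest position at which the digits differ. The distance is at least $R^i-4bR^{i-1}\ge R^i/2$.

Take a *left* copy of the sites, and a *right* copy translated by $2M$. All left sites lie in $[0,M]$. An edge between the two copies is called *long*, and its cost lies in $[M,3M]$.

At each site of level 0, place $k$ Steiner nodes labelled $1,\dots,k$. At each site of level $j\ge1$, place $w_j=q(R/b)^{h-j}$ terminals. Then
$$b^{h-j}\cdot w_j\cdot bR^j=\Lambda.\tag{5.7}$$
For $1\le j\le h-1$, the demands of *type $j$* are all pairs formed by a left terminal of level $j$ and a right terminal of level $h-j$. Let $L=3$.

**Lemma 11.** *We have $z(Q^+)\le22kh\Lambda$.*

**Proof.** Define $\bar x$ as follows. A long edge between Steiner nodes with the same label has value $1/q$. An edge from a terminal of level $j$ to a Steiner node at a descendant of its site has value $b^{-j}$. All other edges have value 0. By (i) and (5.7),
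$$c\cdot\bar x\le3kqM+2(h-1)\cdot4k\Lambda\le11kh\Lambda.$$

Fix a type $j$. Let every left site of level $j$ and every right site of level $h-j$ choose a descendant of level 0, uniformly and independently. Join each terminal at such a site to the $k$ nodes at the chosen descendant. For every chosen left site and every chosen right site, join the nodes with equal labels. The resulting set $F^j$ is a solution for all demands of type $j$. It contains each edge $e$ with probability at most $\bar x(e)$.

Demands with a common end have the same type. So a set $D'$ with at most two components involves at most two types, say $j$ and $j'$. The vector $2\bar x\in[0,1]^E$ dominates the expected incidence vector of $F^j\cup F^{j'}$. Since adding edges preserves feasibility, $2\bar x\in P(D')$. Hence $2\bar x\in Q^+$. ■

**Lemma 12.** *We have $\mathrm{OPT}_1>h^2\Lambda/8$.*

**Proof.** Suppose that $F$ gives each demand a path with at most three edges, and that $c(F)\le h^2\Lambda/8$. Then $F$ has at most $hq/8$ long edges.

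Call a terminal $s$ of level $j$ *cheap* if $c(F\cap\delta(s))<\mu bR^j$. Call a site *good* if it has a cheap terminal. By (5.7), a site of level $j\ge1$ that is not good contributes at least $\mu\Lambda/b^{h-j}$ to the sum
$$\sum_{v\in N}c(F\cap\delta(v))=2c(F)\le\mu\Lambda/4.$$
So on each side, at least three quarters of the sites of each positive level are good.

At each good site $I$, choose a cheap terminal $s_I$, and let $S(I)$ be the set of sites of its neighbors in $F$. Since $\mu bR^j<M$, no long edge meets $s_I$. By (ii), $S(I)$ consists of descendants of $I$. By (i), $|S(I)|\le\mu$.

Let $S_j$ be the union of the sets $S(I)$ over the good left sites of level $j$. Let $S'_j$ be the union over the good right sites of level $h-j$, and put $\Pi_j=S_j\times S'_j$. Then $|S_j|\le\mu b^{h-j}$ and $|S'_j|\le\mu b^j$. For $j<j'$, it follows that
$$|\Pi_j\cap\Pi_{j'}|\le|S_{j'}|\,|S'_j|\le\mu^2q\,b^{j-j'}.\tag{5.8}$$

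Let $\Pi$ be the set of pairs of sites joined by a long edge of $F$. Take a good left site $I$ of level $j$ and a good right site $J$ of level $h-j$. The path for $\{s_I,s_J\}$ contains a long edge, which is neither its first nor its last edge. It is therefore the middle edge of three, and it joins $S(I)$ to $S(J)$. For fixed $j$, the sets $S(I)\times S(J)$ are disjoint, so
$$|\Pi\cap\Pi_j|\ge(3/4)^2\,b^{h-j}b^j\ge q/2.$$
By inclusion–exclusion and (5.8),
$$|\Pi|\ge\sum_j|\Pi\cap\Pi_j|-\sum_{j<j'}|\Pi_j\cap\Pi_{j'}|\ge(h-1)\Big(\frac q2-\frac{\mu^2q}{b-1}\Big)=\frac{(h-1)q}4>\frac{hq}8.$$
This contradicts the bound on the number of long edges. ■

### 5.2. Larger Hop Bounds

Call an instance *two-sided* if its nodes are at nonnegative integer points of the line, its terminals are partitioned into left and right terminals, and each demand joins a left and a right terminal at different points. If there is at least one demand, then $\mathrm{OPT}_1\ge1$ and $z(Q^+)\ge1$.

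**Lemma 13.** *Consider a two-sided instance with $D\neq\emptyset$, hop bound $L$, $n$ nodes and coordinates at most $X$. There is a two-sided instance with hop bound $L+1$, whose number of nodes and coordinates are polynomially bounded in $n$ and $X$, and whose ratio $\mathrm{OPT}_1/z(Q^+)$ is at least $1/(6k+3)$ times the original ratio.*

**Proof.** Number the nodes $1,\dots,n$, and move node $v$ from its coordinate $p_v$ to $n^3p_v+v$. The new cost of any vector in $[0,1]^E$ differs from $n^3$ times its old cost by at most $n^3/2$. The ratio therefore drops by a factor of at most 3. The nodes are now at distinct integer points. We call this the old instance, and put $B=c(E)$.

At the point of each left terminal $s$, add $k$ Steiner nodes $s^1,\dots,s^k$ and $B+1$ new left terminals. Replace each demand $\{s,t\}$ by the demands $\{s',t\}$, for all new terminals $s'$ at $s$.

Given a vector $x$ on the old edges, define $x'$ as follows. Old edges keep their values. For each old left terminal $s$ and old node $u\ne s$, put $x'(s^iu)=x(su)$ for $i=1,\dots,k$. Edges of cost zero receive value 1, and all other edges receive 0. This map is affine and multiplies the cost by at most $2k+1$.

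It sends a solution for $\{s,t\}$ to a solution for all the demands $\{s',t\}$: the $i$-th path $(s,u,\dots,t)$ becomes $(s',s^i,u,\dots,t)$. Moreover, a set of new demands with at most two components comes from a set of old demands with at most two components. So the map sends the old $Q^+$ into the new one, and $z(Q^+)$ grows by a factor of at most $2k+1$.

It remains to show that $\mathrm{OPT}_1$ does not decrease. Let $F$ give every new demand a path with at most $L+1$ edges. We may assume $c(F)\le B$, since the old value of $\mathrm{OPT}_1$ is at most $B$. Then $F$ has at most $B$ edges of positive cost, and each has at most one end at any given point. At each old left terminal $s$, some new terminal $s'$ therefore meets only edges of cost zero.

Merge every new node into the old node at the same point. The cost does not increase, and the first edge of every path from $s'$ disappears. Each old demand thus receives a path with at most $L$ edges. ■

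**Proof of Theorem 2.** By Lemmas 11 and 12, the instance of Section 5.1 satisfies $\mathrm{OPT}_1/z(Q^+)\ge h/(176k)$. It is two-sided, and its number of nodes and coordinates are at most $2^{O(h\log h)}$. Apply Lemma 13 a total of $L-3$ times. For fixed $k$ and $L$, the ratio remains $\Omega(h)$ and the number of nodes remains at most $2^{O(h\log h)}$. We can therefore take $h=\Omega(\log n/\log\log n)$ with at most $n$ nodes. ■

Corollary 3 follows from Theorems 1 and 2, since $z(Q)\le z(Q')\le z(Q^+)$.

## 6. Conclusion

Under the triangle inequality, the $k$NHNDP with arbitrary demands has a polylogarithmic approximation that respects the hop bound and the connectivity exactly. For fixed $k$ and $L\ge3$, the worst-case gap of the flow relaxation is $\log n$ up to powers of $\log\log n$. Improving on this order by cutting planes requires inequalities that couple more than two components of the demand graph.

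Several questions remain open. Theorem 2 concerns linear relaxations, so it does not exclude a constant ratio by other methods. The factor $\min\{L,\log n\}$ in Theorem 1 comes only from Lemma 7, and we do not know whether it is necessary. Finally, our coloring uses the same $k$ for all demands, and it would be useful to handle different connectivity requirements.
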